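\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\Arg}{\mathit{Arg}}
\newcommand{\attacks}{\rightharpoonup}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cY}{\mathcal{Y}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\title{Independent and Tally-Based Aggregation of Argumentation Frameworks Singles Out the Stable Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When several agents merge their argumentation frameworks, a set of arguments that is an extension for each of them ought to remain an extension. Whether this can be guaranteed has so far been studied one semantics at a time. We treat the semantics as the unknown. Among all conflict-free semantics that respect renaming, weak reinstatement, a weak form of modularity, and the removal of duplicate arguments, the stable semantics is the only one whose extensions can be preserved, in large debates, by a nondictatorial rule that is unanimous, grounded, and independent. We then drop independence and let a rule depend in any way on how many agents support each set of up to $k$ attacks. For every modular semantics that selects complete extensions, not all of them stable, preservation by a unanimous and grounded rule of this kind, for $n$ agents and any number of arguments, requires $k\geq(1-o(1))\log_2 n$. If $n$ is a power of two, it is possible exactly when $k>\log_2 n$, at which point the counts disclose all the individual frameworks. Finally, for unanimous, grounded, and independent rules, agreement on richer labellings of the arguments rescues the complete and the grounded semantics, but not the preferred, the semi-stable, the ideal, or the eager semantics.
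\end{abstract}

\section{Introduction}

In Dung's theory of \emph{abstract argumentation}~\cite{Dung}, a debate is a directed graph of arguments and attacks, and a \emph{semantics} says which sets of arguments, called \emph{extensions}, are tenable positions. The members of a group may disagree about the attacks and still arrive at the same position. If they \emph{aggregate} their graphs, they will want that position to survive.

Chen and Endriss~\cite{CE17,CE19} began the systematic study of this requirement, which they call \emph{preservation}. They found that the nomination rule, which accepts every attack proposed by someone, preserves stable extensions. For several other semantics, the only rules that preserve extensions and satisfy the usual Arrovian axioms are dictatorships. Two ways around these impossibilities suggest themselves, and both are raised in the conclusion of~\cite{CE17}. We might adopt another semantics, perhaps one designed for the purpose. Or we might give up \emph{independence}, the axiom that each attack be decided by a separate vote, as distance-based rules do.

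In this paper, we examine both routes for a class of semantics that is defined only by basic principles. Our first main result is a characterisation (Theorem~\ref{thm:char}). Take any conflict-free semantics that respects renaming, weak reinstatement, modularity, and the removal of duplicates. Its extensions can be preserved in arbitrarily large debates by nondictatorial Arrovian rules if and only if it is the stable semantics. Neither stability nor admissibility is assumed. Both follow from the possibility of aggregation.

Our second main result concerns rules without independence (Theorem~\ref{thm:order} and Corollary~\ref{cor:threshold}). Some restriction on rules is needed, since a rule that returns one of its inputs preserves everything. We say that a rule has \emph{order}~$k$ if it depends only on the number of supporters of each set of at most $k$ attacks. Every decision of such a rule may depend on the whole debate, and its running time is unrestricted. Consider any modular semantics that selects complete extensions, not all of them stable. We show that unanimous and grounded rules preserving its extensions for $n$ agents, in debates of every size, need order $(1-o(1))\log_2 n$. At any order above $\log_2 n$, the counts already determine the individual frameworks. For the stable semantics, order~$1$ suffices.

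The same methods yield impossibility results for the acceptability of a single argument, under every criterion that agrees with Dung's on acyclic frameworks. They also show which of the standard semantics can be preserved by a nondictatorial Arrovian rule once the agents agree on more detailed \emph{labellings} of the arguments.

Section~\ref{sec:arg} sets out the principles we impose on a semantics, and Section~\ref{sec:model} describes the model of aggregation. Our results are in Section~\ref{sec:results}. Section~\ref{sec:related} compares them with earlier work and Section~\ref{sec:conclusion} lists open questions. The longer auxiliary proofs are in the appendix.

\section{Abstract Argumentation}\label{sec:arg}

An \emph{argumentation framework} $\langle\Arg,R\rangle$ consists of a finite set $\Arg$ and an irreflexive \emph{attack-relation} $R$ on it. We write $A\attacks B$ for the attack $(A,B)$ and call $B$ its \emph{target}. A set $\Delta\subseteq\Arg$ attacks whatever its members attack, and it \emph{defends} $A$ if it attacks every attacker of~$A$. It is \emph{conflict-free} if it attacks none of its members, \emph{admissible} if it also defends all of them, and \emph{complete} if it is admissible and defends no other argument. An argument is \emph{undecided} for $\Delta$ if it is neither in $\Delta$ nor attacked by~$\Delta$.

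A \emph{stable} extension is a conflict-free set that leaves nothing undecided. The \emph{grounded} extension is the least complete set. The \emph{preferred} extensions are the maximal admissible sets, or equivalently the maximal complete sets~\cite{Dung}. The \emph{semi-stable} extensions are the complete sets whose set of undecided arguments is minimal under inclusion. The \emph{ideal} and the \emph{eager} extension are the largest complete sets contained in all preferred and in all semi-stable extensions, respectively~\cite{BCG,Eager}. Together with the complete semantics, these are our seven \emph{standard semantics}. Every stable extension is semi-stable, and every semi-stable extension is preferred.

Our results apply to a much wider class.

\begin{definition}
A \textbf{semantics} $\sigma$ assigns to every framework a possibly empty family of conflict-free sets, its $\sigma$-extensions, in a way that commutes with renaming arguments.
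\end{definition}

To \emph{peel} an unattacked argument is to delete it together with all arguments it attacks. Other unattacked arguments remain present and unattacked, so any set of unattacked arguments can be peeled one after another.

\begin{definition}
A semantics $\sigma$ is \textbf{regular} if it satisfies the following two principles.
\begin{itemize}[itemsep=1pt]
\item \textbf{Weak reinstatement:} Every $\sigma$-extension includes the grounded extension.
\item \textbf{Modularity:} The empty framework has the $\sigma$-extension $\emptyset$. If $A$ is unattacked and $\Delta$ is a $\sigma$-extension of what remains after peeling $A$, then $\Delta\cup\{A\}$ is a $\sigma$-extension of the whole framework.
\end{itemize}
A \textbf{Dung semantics} is a modular semantics all of whose extensions are complete.
\end{definition}

Weak reinstatement is due to Baroni and Giacomin~\cite{BG}, and our modularity is a variant, for single unattacked arguments, of the modularization property of Baumann et al.~\cite{BBU}. Every Dung semantics is regular. An acyclic framework can be peeled completely, and the peeled arguments form its grounded extension, which is stable. Under a regular semantics, this is its only extension.

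All seven standard semantics are Dung semantics. Indeed, $\Delta\mapsto\Delta\cup\{A\}$ is a bijection from the complete sets after peeling $A$ to the complete sets before, and it respects inclusion and leaves the undecided arguments unchanged. Apart from the stable semantics, each of them has a non-stable extension, namely $\emptyset$ in a cycle of length~$3$.

Finally, $\sigma$ is \emph{I-maximal} if no $\sigma$-extension properly contains another one of the same framework~\cite{BG}. This holds for all standard semantics except the complete one.

\section{The Model}\label{sec:model}

We use the model of Chen and Endriss~\cite{CE17}. The \emph{agents} in $N=\{1,\ldots,n\}$ report a \emph{profile} $\bm{R}=(R_1,\ldots,R_n)$ of attack-relations on a common set $\Arg$. Agent $i$ \emph{supports} the attacks in~$R_i$.

\subsection{Aggregation Rules}

An \emph{aggregation rule} $F$, for given $\Arg$ and $n$, returns an attack-relation $F(\bm{R})$ for every profile. The \emph{dictatorship} of agent $i$ returns $R_i$, and the \emph{nomination rule} returns $\bigcup_i R_i$.

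Two further kinds of rule appear in our proofs. The \emph{parity rule}, for three agents, accepts the attacks with an odd number of supporters. For $D\subseteq\Arg$, the \emph{splice} $S_D$ is the rule for two agents that takes the attacks with target in $D$ from agent~2 and all other attacks from agent~1.

\subsection{Axioms}

\begin{definition}
$F$ is \textbf{unanimous} if always $F(\bm{R})\supseteq\bigcap_i R_i$, and \textbf{grounded} if always $F(\bm{R})\subseteq\bigcup_i R_i$. It is \textbf{independent} if its decision on each attack depends only on the set of supporters of that attack. A rule with all three properties is \textbf{Arrovian}.
\end{definition}

Thus, an Arrovian rule is given by one Boolean function per attack, each mapping $(0,\ldots,0)$ to $0$ and $(1,\ldots,1)$ to~$1$. These functions need not be monotone or equal to each other.

The \emph{tally} of a set $S$ of attacks is the number of agents $i$ with $S\subseteq R_i$.

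\begin{definition}
Let $k\geq 1$. $F$ has \textbf{order} $k$ if $F(\bm{R})=F(\bm{R}')$ whenever every set of at most $k$ attacks has the same tally in $\bm{R}$ as in $\bm{R}'$.
\end{definition}

Quota rules have order~$1$. So does every rule that weights each attack by its number of supporters and then processes the weighted graph in any way at all. For another example, fix a set of feasible outcomes and choose from it a relation $R$ minimising $\sum_i |R\mathbin{\triangle}R_i|^k$, breaking ties by a fixed order. Each summand is a polynomial of degree at most $k$ in the indicator vector of $R_i$, so this distance-based rule has order~$k$.

\subsection{Preservation of Semantic Properties}

\begin{definition}
$F$ \textbf{preserves $\sigma$-extensions} if every set that is a $\sigma$-extension of $\langle\Arg,R_i\rangle$ for all $i\in N$ is a $\sigma$-extension of $\langle\Arg,F(\bm{R})\rangle$.
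\end{definition}

\begin{example}\label{ex:square}
Let agent~1 report $A\attacks B\attacks C$ and $A\attacks D\attacks C$, and let agent~2 report the four reverse attacks. Both frameworks are acyclic, with extension $\{A,C\}$. Renaming $A,B,C,D$ as $B,C,D,A$ gives a second profile, with common extension $\{B,D\}$. In both profiles, the same eight attacks have one supporter each. So a rule of order~$1$ returns the same outcome twice, and it cannot preserve grounded extensions. The nomination rule returns all eight attacks, and there both sets are stable.\hfill$\vartriangle$
\end{example}

\section{Preservation Results}\label{sec:results}

We study the preservation of extensions first for Arrovian rules and then for rules of order~$k$. After that, we turn to single arguments and to labellings.

\subsection{Extensions under Arrovian Rules}

As $\sigma$ is unknown, we cannot inspect its extensions on a list of chosen frameworks. Instead, we exploit the fact that rules which preserve extensions can be composed.

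Fix $\Arg$. Call a class $\cC$ of Arrovian rules, for varying numbers of agents, \emph{closed} if it contains all dictatorships and is closed under two operations: \emph{composition}, which forms $\bm{R}\mapsto G(F_1(\bm{R}),\ldots,F_r(\bm{R}))$, and \emph{renaming}, which forms $\bm{R}\mapsto\pi F(\pi^{-1}\bm{R})$ for a permutation $\pi$ of $\Arg$. The following lemma is proved in the appendix.

\begin{lemma}\label{lem:reduce}
Let $|\Arg|\geq 4$, and let $\cC$ be a closed class whose rules for two or three agents all satisfy:
\begin{itemize}
\item[$(*)$] For every argument $B$, if each agent reports exactly one attack on $B$, then the outcome contains an attack on~$B$.
\end{itemize}
If $\cC$ contains a nondictatorial rule, then it contains the nomination rule for two agents, or all splices, or the parity rule.
\end{lemma}

By independence, it suffices to verify $(*)$ on one profile for each choice of the reported attacks on~$B$. We now show that a single non-stable extension, in any framework at all, forces dictatorship.

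\begin{theorem}\label{thm:arrow}
Every Arrovian rule that preserves $\sigma$-extensions is a dictatorship, in each of these cases:
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $\sigma$ is regular, some framework with $v$ arguments has a non-stable $\sigma$-extension, and $|\Arg|\geq 2v$;
\item $\sigma$ satisfies weak reinstatement, every framework has a $\sigma$-extension, and $|\Arg|\geq 5$.
\end{enumerate}
\end{theorem}

\begin{proof}
The Arrovian rules on $\Arg$ that preserve $\sigma$-extensions form a closed class~$\cC$. Suppose it contains a nondictatorial rule. In case~(a), an undecided argument has an attacker by weak reinstatement, so $v\geq 2$. Thus $|\Arg|\geq 4$ in both cases.

\emph{Step 1.} Consider a nonempty relation all of whose attacks have target $B$. It has the $\sigma$-extension $\Arg\setminus\{B\}$. In case~(a) this follows from modularity, and in case~(b) from the fact that no other conflict-free set includes the grounded extension. By weak reinstatement, the empty relation does not have this extension. Hence $(*)$ holds. Moreover, the parity rule is not in $\cC$, since it maps $\{A\attacks B\}$, $\{A'\attacks B\}$, $\{A\attacks B,A'\attacks B\}$ to the empty relation. By Lemma~\ref{lem:reduce}, $\cC$ contains the nomination rule for two agents or all splices.

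\emph{Step 2.} We find a relation $R_1$ on $\Arg$ with a $\sigma$-extension $\Delta$, an argument $X\notin\Delta$, and an unattacked argument $E$, with the following property. The set $\cY$ of attackers of $X$ and the set $\cY'$ of arguments attacked by $E$ have the same size, and they are disjoint from each other and from $\Delta\cup\{X,E\}$.

In case~(a), start from the framework with $v$ arguments and let $X$ be undecided for its non-stable extension. Add a new argument $E$ that attacks $|\cY|$ further new arguments. This uses at most $2v$ arguments. Leave the rest of $\Arg$ isolated. By modularity, the old extension together with $E$ and the added isolated arguments is a $\sigma$-extension~$\Delta$.

In case~(b), let $R_1$ consist of a cycle of length~$3$ and one attack $E\attacks Y'$ disjoint from it. Take any $\sigma$-extension $\Delta$. It contains $E$, and thus not $Y'$. It contains at most one argument of the cycle, so the cycle has an attack $Y\attacks X$ with $X,Y\notin\Delta$.

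\emph{Step 3.} Obtain $R_2$ from $R_1$ by exchanging the names in $\cY$ with those in $\cY'$. This fixes $\Delta$, so $\Delta$ is a $\sigma$-extension for $R_2$ as well. In $R_1\cup R_2$, the attackers of $X$ form the set $\cY\cup\cY'$, and $E$ attacks all of them. In the splice that takes the attacks on $X$ from $R_1$ and all others from $R_2$, the attackers of $X$ form the set $\cY$, and again $E$ attacks all of them. In both outcomes $E$ is unattacked, so $X$ belongs to the grounded extension. As $X\notin\Delta$, neither outcome has $\Delta$ as a $\sigma$-extension. This contradicts Step~1.
\end{proof}

The theorem does not assume admissibility. For instance, case~(b) covers the cf2 semantics, which always yields an extension and satisfies weak reinstatement~\cite{BG}.

One more principle turns the theorem into a characterisation. Two distinct arguments are \emph{duplicates} if they have the same attackers and attack the same arguments. Say that $\sigma$ \emph{ignores duplicates} if, whenever a $\sigma$-extension $\Delta$ contains duplicates $A$ and $A'$, the set $\Delta\setminus\{A'\}$ is a $\sigma$-extension of the framework without~$A'$. All seven standard semantics do so. Duplicates have the same status in every complete set, and deleting one of them induces a bijection of complete sets that respects inclusion among these sets and among their sets of undecided arguments.

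\begin{theorem}\label{thm:char}
For a regular semantics $\sigma$ that ignores duplicates, the following are equivalent:
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item $\sigma$ is the stable semantics.
\item The nomination rule preserves $\sigma$-extensions, for all $\Arg$ and all $n$.
\item There are arbitrarily large sets $\Arg$ on which some nondictatorial Arrovian rule preserves $\sigma$-extensions.
\end{enumerate}
\end{theorem}

\begin{proof}
That (i) implies (ii) is Proposition~5 of~\cite{CE17}; see also Proposition~\ref{prop:max} below. Clearly (ii) implies (iii). So assume (iii). By Theorem~\ref{thm:arrow}(a), every $\sigma$-extension is stable.

Conversely, let $\Delta$ be stable in a framework with $v$ arguments. Modularity covers $v=0$, so we may assume $\Delta\neq\emptyset$. Choose $\Arg$ as in (iii) with $|\Arg|\geq\max(4,2v)$. Add duplicates of members of $\Delta$, at least one for each member, until there are $|\Arg|$ arguments. We may regard the result as a relation $R$ on $\Arg$. Let $\Delta'$ be the set of added arguments. Then $\Delta\cup\Delta'$ is conflict-free, and each of $\Delta$ and $\Delta'$ attacks everything outside $\Delta\cup\Delta'$.

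Obtain $R_1$ from $R$ by deleting the attacks on $\Delta$, and $R_2$ by deleting the attacks on $\Delta'$. In $R_1$ we can peel $\Delta$ and then $\Delta'$, and in $R_2$ we can do so in the opposite order. Thus $\Delta\cup\Delta'$ is a $\sigma$-extension of both. Now $R=R_1\cup R_2=S_\Delta(R_1,R_2)$. Step~1 of the previous proof applies to every regular semantics, and shows that one of these two rules preserves $\sigma$-extensions. So $\Delta\cup\Delta'$ is a $\sigma$-extension of $R$. Deleting the duplicates one at a time shows that $\Delta$ is a $\sigma$-extension of the original framework.
\end{proof}

Both parts of regularity are needed. The admissible sets satisfy all our principles except weak reinstatement, and the nomination rule preserves them~\cite[Theorem~3]{CE17}. If we add $\emptyset$ to the stable extensions whenever every argument is attacked, we violate only modularity, and the nomination rule again preserves extensions.

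\subsection{Extensions without Independence}

Example~\ref{ex:square} shows why tallies are a problem for a semantics with a unique extension. When several extensions are allowed, a rule could try to accommodate all profiles with the same tallies at once, as the nomination rule does for stable extensions. We show that this fails as soon as a Dung semantics ever leaves an argument undecided. The number of agents must satisfy:
\begin{equation}\tag{$\dagger$}\label{eq:n}
n\text{ is a multiple of }2^k,\quad\text{or}\quad n\geq(k-1)2^{k+1}+2.
\end{equation}
For $k=1$, this just says that $n\geq 2$.

We borrow a notion from design theory. A \emph{$k$-trade of volume $n$} in $\{0,1\}^d$ is a pair of lists of $n$ vectors each, with repetitions allowed, such that no vector occurs in both lists and every real function depending on at most $k$ coordinates has the same sum over the two lists. The following facts are essentially known~\cite{FP,GKKK,Hwang}. The appendix has short proofs.

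\begin{lemma}\label{lem:trade}
If $n$ satisfies \eqref{eq:n}, then $\{0,1\}^{3k+3}$ contains a $k$-trade of volume~$n$. Every $k$-trade of positive volume has volume at least~$2^k$.
\end{lemma}

\begin{theorem}\label{thm:order}
Let $\sigma$ be a Dung semantics that has a non-stable extension in some framework, and let $k\geq 1$. There is a number $m_0$, depending only on $\sigma$ and $k$, such that for $|\Arg|\geq m_0$ and every $n$ satisfying \eqref{eq:n}:
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item No unanimous and grounded rule of order $k$ preserves $\sigma$-extensions.
\item If $\sigma$ is I-maximal, then no rule of order $k$ preserves $\sigma$-extensions.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a framework $\langle V,R_0\rangle$ with a $\sigma$-extension $\Delta$ that leaves an argument $X$ undecided. Put $O=V\setminus(\Delta\cup\{X\})$. Since $\Delta$ is admissible and does not attack $X$, the set $\Delta\cup\{X\}$ is conflict-free. Let $d=3k+3$ and take a $k$-trade of volume $n$ in $\{0,1\}^d$. Number its lists $0$ and $1$, and let $Z_0$ and $Z_1$ be the disjoint sets of vectors that occur in them.

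\emph{The construction.} We use the following arguments:
\begin{itemize}[itemsep=1pt]
\item the members of $\Delta$, the argument $X$, and a new argument $T$;
\item a separate copy $O_u$ of $O$ for every $u\in Z_0$;
\item arguments $P_1,\ldots,P_d$;
\item for $c\in\{0,1\}$, the set $\Sigma_c=\{Q_{u,j}\mid u\in Z_c,\ 1\leq j\leq d\}$.
\end{itemize}
Their number is at most $m_0=|V|+1+d+2^d(|V|+d)$. Let $I$ consist of $P_1,\ldots,P_d$ and all unused members of $\Arg$. For every $z\in Z_0\cup Z_1$, let $R_z$ consist of these attacks:
\begin{enumerate}[label=(\arabic*),itemsep=1pt]
\item for every $u\in Z_0$, a copy of $R_0$ on $\Delta\cup\{X\}\cup O_u$;
\item $T\attacks X$, and an attack on $T$ from every member of $\Sigma_0$ and of every $O_u$;
\item an attack from $P_j$ on every member of $O_u$, whenever $z_j\neq u_j$;
\item an attack from $Q_{w,j}$ on each of $Q_{u,1},\ldots,Q_{u,d}$, whenever $z_j\neq u_j$ and one of $u,w$ lies in $Z_0$ and the other in~$Z_1$.
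\end{enumerate}
Let $\bm{R}^c$ be the profile of the relations $R_z$, with $z$ running through list $c$. Whether a given attack belongs to $R_z$ depends on at most one coordinate of $z$. So whether $R_z$ contains a given set of at most $k$ attacks depends on at most $k$ coordinates, and that set has the same tally in $\bm{R}^0$ as in $\bm{R}^1$. A rule of order $k$ therefore returns the same outcome $R$ on both profiles.

\emph{What the agents agree on.} We claim that $\Gamma_c$ is a $\sigma$-extension for all agents in $\bm{R}^c$, where
\[
\Gamma_0=I\cup\Delta\cup\Sigma_0,\qquad \Gamma_1=I\cup\Delta\cup\Sigma_1\cup\{T\}.
\]
Let $z\in Z_c$. In $R_z$, the members of $I$ are unattacked. Peeling them removes exactly those $O_u$ with $u\neq z$. The arguments $Q_{z,1},\ldots,Q_{z,d}$ are unattacked too. Every $u\in Z_{1-c}$ differs from $z$ in some coordinate, so together they attack all of $\Sigma_{1-c}$. After peeling them, we can peel the rest of $\Sigma_c$. Outside $\Sigma_{1-c}$, the set $\Sigma_c$ attacks only $T$ if $c=0$, and nothing if $c=1$.

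If $c=0$, what remains is the copy of $\langle V,R_0\rangle$ on $\Delta\cup\{X\}\cup O_z$, which has the $\sigma$-extension~$\Delta$. If $c=1$, what remains is $\Delta\cup\{X,T\}$ with the single attack $T\attacks X$, which has the $\sigma$-extension $\Delta\cup\{T\}$. The claim follows by modularity.

\emph{Part (a).} Suppose the rule is unanimous and grounded and preserves $\sigma$-extensions. Then $\Gamma_0$ and $\Gamma_1$ are both complete in $R$. Also, $R$ contains all attacks in (1) and (2), and only attacks that occur in some~$R_z$.

Take any $B\in O_u$. It attacks $T\in\Gamma_1$, so it is attacked in $R$ by a member of $\Gamma_1$. All possible attackers of $B$ lie in $I\cup\Delta\cup\{X\}\cup O_u$. Hence this member lies in $I\cup\Delta$, and thus in $\Gamma_0$. So $\Gamma_0$ attacks every member of every $O_u$. By (2), it also attacks $T$. These are all the possible attackers of $X$. Thus $\Gamma_0$ defends $X$, although $X\notin\Gamma_0$. This contradicts the completeness of~$\Gamma_0$.

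\emph{Part (b).} Keep only the attacks in (1) and (3), and put $\Gamma=\Arg\setminus(\{X\}\cup\bigcup_u O_u)$. The tallies of the two profiles still agree. Peeling $\Gamma\setminus\Delta$ leaves a copy of $\langle V,R_0\rangle$ if $z\in Z_0$, and the conflict-free set $\Delta\cup\{X\}$ if $z\in Z_1$. So the agents in $\bm{R}^0$ agree on the $\sigma$-extension $\Gamma$, and those in $\bm{R}^1$ agree on $\Gamma\cup\{X\}$. By I-maximality, no outcome has both.
\end{proof}

The proof shows that no outcome serves both profiles. So neither a different way of breaking ties nor randomisation would help, as long as only the tallies are used. The bound on the order is close to optimal:

\begin{proposition}\label{prop:converse}
If $n<2^k$, then for every $\Arg$ there is a unanimous and grounded rule of order $k$ that preserves the extensions of every semantics.
\end{proposition}

\begin{proof}
Regard attack-relations as $0/1$-vectors. A function of at most $k$ coordinates is a linear combination of monomials of degree at most $k$, so its sum over a profile is determined by the tallies of sets of at most $k$ attacks. Suppose two profiles agree on these tallies. Cancelling common entries in pairs leaves a $k$-trade of volume below $2^k$, which is empty by Lemma~\ref{lem:trade}. So the profiles differ only in the order of the agents. Now fix a linear order on all attack-relations and return the least one reported. This rule has all the required properties.
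\end{proof}

For $n\geq 2$, let $\kappa_\sigma(n)$ be the least $k$ such that, for every $\Arg$, some unanimous and grounded rule of order $k$ for $n$ agents preserves $\sigma$-extensions.

\begin{corollary}\label{cor:threshold}
For the stable semantics, $\kappa_\sigma(n)=1$. For every Dung semantics with a non-stable extension,
\[
\log_2 n-\log_2\log_2 n-1\;<\;\kappa_\sigma(n)\;\leq\;\lfloor\log_2 n\rfloor+1,
\]
and the upper bound is attained whenever $n$ is a power of two.
\end{corollary}

\begin{proof}
The nomination rule has order~$1$, and the upper bound is Proposition~\ref{prop:converse}. If $1\leq k\leq\log_2 n-\log_2\log_2 n-1$, then $k2^{k+1}\leq kn/\log_2 n\leq n$, so \eqref{eq:n} holds. If $n$ is a power of two, then \eqref{eq:n} holds for all $k\leq\log_2 n$. Now apply Theorem~\ref{thm:order}.
\end{proof}

\subsection{Acceptability of an Argument}

For single arguments, even the stable semantics is no exception. An \emph{acceptance criterion} assigns a set of accepted arguments to every attack-relation on $\Arg$. Call it \emph{classical} if it assigns the grounded extension to every acyclic relation. Credulous and sceptical acceptance under any regular semantics are classical. A rule \emph{preserves acceptability} if every argument accepted by all agents is accepted in the outcome.

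\begin{theorem}\label{thm:accept}
The following hold for every classical acceptance criterion.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item For $|\Arg|\geq 5$, every Arrovian rule that preserves acceptability is a dictatorship.
\item If $|\Arg|$ is large enough in terms of $k$ and $n$ satisfies \eqref{eq:n}, then no unanimous and grounded rule of order $k$ preserves acceptability.
\end{enumerate}
\end{theorem}

The proof is in the appendix. It uses only acyclic frameworks, so no new treatment of cycles can avoid these conclusions.

\subsection{Agreement on Labellings}

In our proofs about extensions, the agents agree on what to accept, but an argument may be undecided for one agent and defeated for another. What if we ask for preservation only when their agreement goes further?

Let $\Lambda$ be any set of labels, finite or infinite. A \emph{labelling semantics} $\lambda$ assigns to every framework a set of maps from its arguments to $\Lambda$. We require that it commute with renaming, and that labellings of two disjoint frameworks combine to a labelling of their union. It \emph{refines} $\sigma$ if, for some fixed $\Lambda^+\subseteq\Lambda$, the $\sigma$-extensions of each framework are exactly the sets $L^{-1}(\Lambda^+)$ for its labellings~$L$. A rule \emph{preserves} $\lambda$ if every labelling common to all agents is a labelling of the outcome. A label might record the strength of an argument, or even the entire shape of its connected component.

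\begin{proposition}\label{prop:max}
The stable, the complete, and the grounded semantics each have a refinement that is preserved by the nomination rule.
\end{proposition}

\begin{proof}
For $\Lambda\subseteq\mathbb{R}$ and $g:\Lambda\cup\{-\infty\}\to\Lambda$, let the labellings be the solutions of
\[
L(A)=g\bigl(\max\{L(B)\mid B\attacks A\}\bigr)\quad\text{for all }A\in\Arg,
\]
where $\max\emptyset=-\infty$. This is a labelling semantics. The nomination rule preserves it, because the maximum over a union of sets of attackers is the maximum over one of them.

Let $g(-\infty)=1$ and let $\Lambda^+$ consist of the positive labels. With $g(x)=-x$, the choice $\Lambda=\{-1,1\}$ gives the stable extensions. The choice $\Lambda=\{-1,0,1\}$ gives Caminada's complete labellings, whose positive parts are the complete sets~\cite{Caminada}.

For the grounded semantics, take $\Lambda=[-1,1]$ and $g(x)=-x/2$. The equations describe the fixed points of a contraction in the maximum norm, so they have exactly one solution $L$. Its signs form a complete labelling, so its positive part includes the grounded extension. Conversely, let $L(A)>0$. Every attacker $B$ of $A$ has $L(B)\leq-2L(A)<0$, and hence has an attacker $C$ with $L(C)=-2L(B)>L(A)$. By downward induction on the finitely many positive values of $L$, every such $C$ is in the grounded extension. Therefore so is~$A$.
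\end{proof}

For the other four standard semantics, no choice of labels works.

\begin{theorem}\label{thm:labels}
Let $\lambda$ refine a Dung semantics $\sigma$. Suppose there are arbitrarily large sets $\Arg$ on which some nondictatorial Arrovian rule preserves~$\lambda$.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item If every $\sigma$-extension is preferred, then every $\sigma$-extension is stable.
\item If every $\sigma$-extension is contained in all stable extensions of its framework, then every $\sigma$-extension is the grounded extension.
\end{enumerate}
In particular, $\sigma$ is not the preferred, the semi-stable, the ideal, or the eager semantics.
\end{theorem}

The proof is in the appendix.

\section{Related Work}\label{sec:related}

The closest work is that of Chen and Endriss. Their first paper~\cite{CE17} gives dictatorship results for grounded extensions and for acceptability under Dung's four semantics, and the positive results on the nomination rule quoted above. The journal version~\cite{CE19} covers six specific semantics and adds further dictatorship results, including those for complete and preferred extensions. We claim no novelty for the instances of Theorems~\ref{thm:arrow} and~\ref{thm:accept}(a) that concern those six semantics. Their proofs rest on the theory of graph aggregation of Endriss and Grandi~\cite{EG}, and require knowing the extensions of particular frameworks. Our results let the semantics vary, which is what makes a characterisation possible, and they also address rules without independence and arbitrary labellings.

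Tohm\'e et al.~\cite{TBS} brought social choice theory to the aggregation of attack-relations, and Bodanza et al.~\cite{BTA} survey the area. Lauren et al.~\cite{LBT} and Chen~\cite{Chen} obtain preservation results for specific semantics of bipolar frameworks. Dietrich~\cite{Dietrich} proves a related impossibility in judgment aggregation, for independent rules that must respect every implicit consensus.

Rules without independence go back to Coste-Marquis et al.~\cite{CM}. Dunne et al.~\cite{DMW} formulate unanimity postulates for extensions, and Delobelle et al.~\cite{DKV} test particular operators against them. Theorem~\ref{thm:order} applies to all operators that turn vote counts into a framework, subject to unanimity and groundedness when the semantics is not I-maximal. It does not apply to rules that minimise the largest distance to an agent, or that read their feasibility constraints off the individual frameworks. Order~$1$ is the analogue of Fishburn's class C2 of voting rules~\cite{Fishburn}. The term ``order'', and the use of parity to defeat bounded order, come from Minsky and Papert~\cite{MP}.

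Lemma~\ref{lem:reduce} follows the algebraic approach to impossibility theorems~\cite{DH,SX}. Its last case is a piece of Post's classification of closed classes of Boolean functions~\cite{Post}. Its first case combines a composition familiar from conservative constraint satisfaction~\cite{Bulatov} with probabilistic amplification in the style of Valiant~\cite{Valiant}. The equations in Proposition~\ref{prop:max} are of the kind studied by Gabbay~\cite{Gabbay}.

\section{Conclusion}\label{sec:conclusion}

The positive result of Chen and Endriss for stable extensions turns out to characterise that semantics, among the regular semantics that ignore duplicates. For Dung semantics, the special role of stability persists without independence. One non-stable extension raises the order needed by a unanimous and grounded rule from $1$ to about $\log_2 n$, where tallies reveal the reported frameworks. For Arrovian rules, agreement on richer labels rescues exactly two more of the seven standard semantics.

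Three questions remain open. First, our proof of Theorem~\ref{thm:order} uses a number of arguments exponential in $k$, and we do not know the order required as a function of both $n$ and $|\Arg|$. Second, we do not know whether that theorem extends to semantics such as cf2, whose extensions need not be complete. Third, Theorem~\ref{thm:labels} concerns Arrovian rules only. It may be that richer labels and rules of bounded order together can preserve preferred extensions, although neither device can do so alone.

\appendix
\section*{Appendix: Remaining Proofs}

\subsection*{Proof of Lemma~\ref{lem:reduce}}

On each attack, an Arrovian rule for two agents with votes $x$ and $y$ computes one of $x$, $y$, $x\wedge y$, and $x\vee y$. In the last two cases, call the attack \emph{shared} under that rule.

\medskip\noindent\emph{Case 1: Some rule for two agents in $\cC$ has a shared attack.}
Choose such a rule $G$ with as many shared attacks as possible. Suppose an attack $e$ is not shared. Permutations of $\Arg$ act transitively on attacks, so $e$ is shared under some renaming $H$ of $G$. The rule $H(G(x,y),G(y,x))$ is in $\cC$. It agrees with $G$ on all attacks shared under $G$, and with $H$ on $e$. This contradicts the choice of $G$. So $\cC$ contains rules under which all attacks are shared.

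Among these, choose one for which the fraction $p$ of attacks decided by $\wedge$ is least. No two such attacks have the same target, since otherwise each agent could report just one of the two, violating $(*)$. Hence $p\leq 1/(|\Arg|-1)\leq 1/3$. Let $G_1,G_2,G_3$ be independent, uniformly random renamings of the chosen rule. Under $G_3(G_1(x,y),G_2(x,y))$, an attack is decided by $\wedge$ if at least two of the three rules decide it by $\wedge$, and by $\vee$ otherwise. The expected fraction decided by $\wedge$ is therefore $3p^2-2p^3$, which is less than $p$ for $0<p<1/2$. By minimality, $p=0$. So $\cC$ contains the nomination rule for two agents.

\medskip\noindent\emph{Case 2: Case 1 fails, but some rule for two agents in $\cC$ is nondictatorial.}
Under this rule, each attack is decided by one agent. Attacks with the same target are decided by the same agent, since otherwise each agent could report an attack decided by the other, violating $(*)$. So the rule is a splice $S_D$ with $\emptyset\neq D\neq\Arg$. The family of sets $D'$ with $S_{D'}\in\cC$ is closed under renaming. It is closed under complement, by exchanging the agents, and under union, since $S_{D'}(S_{D''}(x,y),y)=S_{D'\cup D''}(x,y)$. Every singleton is the intersection of the renamings of $D$ that contain it. Thus $\cC$ contains all splices.

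\medskip\noindent\emph{Case 3: All rules for two agents in $\cC$ are dictatorships.}
Let $F\in\cC$ be nondictatorial, with set of agents $N$. For $C\subseteq N$, let the agents in $C$ report a common relation $x$ and the others a common relation $y$. The resulting rule is in $\cC$, so it always returns $x$ or always returns $y$. Put $f(C)=1$ in the first case and $f(C)=0$ in the second. Then $f(C)+f(N\setminus C)=1$ and $f(N)=1$. By independence, $F$ accepts an attack exactly when $f$ takes the value $1$ on its set of supporters.

If $f$ were additive on disjoint sets, $F$ would be a dictatorship. So $N$ splits into three disjoint sets $C_1,C_2,C_3$ with $s:=f(C_1)+f(C_2)+f(C_3)\neq 1$. Let $H\in\cC$ be the rule for three agents obtained by letting each $C_j$ report a common relation. If $s=0$, then $H$ is the majority rule. If $s=2$, say with $f(C_1)=0$, then on every attack $H(x,y,z)$ equals $y$ when $y=z$ and equals $\neg x$ otherwise. Then $H(H(x,y,z),y,z)$ is the majority rule. But the majority rule violates $(*)$ when three agents report three different attacks on one argument, which is possible as $|\Arg|\geq 4$. Hence $s=3$, and $H$ is the parity rule.\hfill$\Box$

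\subsection*{Proof of Lemma~\ref{lem:trade}}

Call $\varphi:\{0,1\}^d\to\mathbb{Z}$ \emph{$k$-balanced} if $\sum_z\varphi(z)h(z)=0$ for every $h$ that depends on at most $k$ coordinates. Read the positive and the negative part of $\varphi$ as multiplicities in two lists. Then a $k$-trade of volume $n$ amounts to a $k$-balanced function with $\sum_z|\varphi(z)|=2n$.

Let $\chi(z)=(-1)^{z_1+\cdots+z_d}$. If $K$ is a subcube of dimension $k+1$, then $\chi\cdot 1_K$ is $k$-balanced: flipping a free coordinate of $K$ that $h$ ignores pairs off opposite terms. Let $d=3k+3$. For $0\leq j\leq k$, choose subcubes $K_j$ and $K_j'$ of dimension $k+1$ that meet in a subcube of dimension $j$, with free coordinates among the first $2k+2$. Use the last $k+1$ coordinates to make the subcubes for different $j$ disjoint. For integers $c_j\geq 0$, the function $\sum_j c_j\,\chi\cdot(1_{K_j}-1_{K_j'})$ gives a $k$-trade of volume $\sum_j c_j(2^{k+1}-2^j)$.

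Choose $c_0,\ldots,c_{k-1}\in\{0,1\}$ with $\sum_{j<k}c_j2^j\equiv-n\pmod{2^k}$. Then
\[
r=n-\sum_{j<k}c_j(2^{k+1}-2^j)
\]
is a multiple of $2^k$. If $2^k$ divides $n$, then $r=n$. Otherwise, the subtracted sum is at most $k2^{k+1}-2^k+1$, so \eqref{eq:n} gives $r\geq 1-2^k$ and hence $r\geq 0$. Taking $c_k=r/2^k$ yields volume~$n$.

For the lower bound, we show by induction on $k\geq 0$ that a nonzero $k$-balanced $\varphi$ has $\sum_z|\varphi(z)|\geq 2^{k+1}$. As $\varphi$ sums to zero, it is nonzero at two or more points, which settles $k=0$. For $k\geq 1$, split the cube along a coordinate in which two such points differ. The restrictions of $\varphi$ to the two halves are nonzero and $(k-1)$-balanced, so each contributes at least~$2^k$.\hfill$\Box$

\subsection*{Proof of Theorem~\ref{thm:accept}}

(a) Let $\cC$ be the class of Arrovian rules that preserve membership in the grounded extension on all profiles whose union is acyclic. The outcome of a grounded rule lies within that union. Hence $\cC$ is closed, and it contains every Arrovian rule that preserves acceptability under a classical criterion.

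Suppose each agent reports at least one attack on $B$, and at most three attackers are involved in total. Choose a further argument $C$ and let everyone also report $B\attacks C$, and nothing else. All agents accept $C$, so a rule in $\cC$ must retain an attack on $B$. This proves $(*)$. It also excludes the parity rule, by letting the three sets of attackers of $B$ be $\{A\}$, $\{A'\}$, and $\{A,A'\}$.

Now let two agents both report $A\attacks B$, $A'\attacks B$, and $B\attacks C$. Let agent~1 add $E\attacks A$ and agent~2 add $E\attacks A'$. Both accept $C$. The nomination rule and the splice $S_{\{A'\}}$ both return all five attacks, and then $C$ is rejected. By Lemma~\ref{lem:reduce}, $\cC$ contains only dictatorships.

(b) Take $d$, $Z_0$, and $Z_1$ as in the proof of Theorem~\ref{thm:order}. Use arguments $P_1,\ldots,P_d$, $T$, $X$, and $Y_u$ for $u\in Z_0$. Let $R_z$ consist of $T\attacks X$, all attacks $Y_u\attacks T$, and the attacks $P_j\attacks Y_u$ with $z_j\neq u_j$. As before, the two lists of the trade give two profiles on which a rule of order $k$ has the same outcome. If $z\in Z_0$, then $Y_z$ is unattacked and $X$ is accepted. If $z\in Z_1$, then every $Y_u$ is attacked by some $P_j$ and $T$ is accepted. So the outcome must accept both $X$ and $T$. This is impossible, as it is acyclic by groundedness and contains $T\attacks X$ by unanimity.\hfill$\Box$

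\subsection*{Proof of Theorem~\ref{thm:labels}}

Let $\Delta$ be a $\sigma$-extension of a nonempty framework $\langle V,R_0\rangle$, arising from a labelling $L$. Let $\mathbb{F}$ be a finite field of characteristic $2$ with $|\mathbb{F}|\geq|V|$, and identify $V$ with a subset of $\mathbb{F}$. Choose $\Arg$ as in the hypothesis, with $|\Arg|\geq\max(6,|V|\cdot|\mathbb{F}|)$. The Arrovian rules on $\Arg$ that preserve $\lambda$ form a closed class $\cC$. Throughout, we give all unused arguments one fixed label from a labelling of the framework with a single argument. This label is in~$\Lambda^+$.

\medskip\noindent\emph{Condition $(*)$.} The framework with two arguments and one attack has a labelling, and it gives the target a label outside $\Lambda^+$. Suppose each of at most three agents has chosen one attacker of $B$. Take disjoint sets $\mathcal{A}$ and $\mathcal{B}$ of three arguments each, with the chosen attackers in $\mathcal{A}$ and $B\in\mathcal{B}$. Let each agent report a perfect matching directed from $\mathcal{A}$ to $\mathcal{B}$ that contains her chosen attack. Three copies of the above labelling give a labelling common to all agents. The outcome therefore has a complete set that omits $B$, so it contains an attack on~$B$. Thus Lemma~\ref{lem:reduce} applies.

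\medskip\noindent\emph{A product framework.} For a set $J$, define a relation $R^J$ on $V\times J$ by
\[
(A,i)\attacks(B,j)\quad\text{if and only if}\quad (A,B)\in R_0\text{ and }i\neq j.
\]
Regard $V\times J$ as a subset of $\Arg$, and let $I$ be the set of unused arguments. Let $L^J$ give $(A,i)$ the label $L(A)$. We claim that $L^J$ is a labelling of $\langle\Arg,R^J\rangle$ for $J=\mathbb{F}$ or for $J=\{0,1\}$.

Suppose $\cC$ contains the nomination rule for two agents or the parity rule, and let $J=\mathbb{F}$. For $\alpha\in\mathbb{F}\setminus\{0\}$, let $R_\alpha$ consist of the attacks $(A,i)\attacks(B,j)$ with $(A,B)\in R_0$ and $j-i=\alpha(B-A)$. This is a disjoint union of copies of $R_0$, one on $\{(A,s+\alpha A)\mid A\in V\}$ for each $s\in\mathbb{F}$. So it has the labelling $L^J$. As $R_0$ is irreflexive, the relations $R_\alpha$ are pairwise disjoint and have union $R^J$. Their number is odd. Repeated application of either rule therefore yields~$R^J$.

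Otherwise, $\cC$ contains all splices. Let $J=\{0,1\}$. For $C\in V$, let $R^{(C)}$ consist of two disjoint copies of $R_0$, on the sets $\{(A,i)\mid A\neq C\}\cup\{(C,1-i)\}$ for $i\in J$. It has the labelling $L^J$, and it has the same attacks on $(C,0)$ and $(C,1)$ as $R^J$. Repeated splicing therefore yields $R^J$. This proves the claim. Consequently, $(\Delta\times J)\cup I$ is a $\sigma$-extension of $\langle\Arg,R^J\rangle$.

\medskip\noindent\emph{Stable extensions of the product.} Let $\Gamma$ be any complete set of $\langle V,R_0\rangle$, with set $U$ of undecided arguments. For $i\in J$, put
\[
\Gamma_i=(\Gamma\times J)\cup(U\times\{i\})\cup I.
\]
There are no attacks between $\Gamma$ and $U$ in $R_0$, and none within $U\times\{i\}$ in $R^J$. So $\Gamma_i$ is conflict-free. If $\Gamma$ attacks $B$, then $\Gamma\times J$ attacks every $(B,j)$, since $|J|\geq 2$. If $B\in U$, then $B$ is neither defended nor attacked by $\Gamma$, so it has an attacker in $U$. Hence $U\times\{i\}$ attacks every $(B,j)$ with $j\neq i$. Thus $\Gamma_i$ is stable in $\langle\Arg,R^J\rangle$.

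For (a), take $\Gamma=\Delta$. The preferred extension $(\Delta\times J)\cup I$ is contained in the admissible set $\Gamma_i$, so the two are equal. Hence $U=\emptyset$ and $\Delta$ is stable. For (b), let $\Gamma$ be the grounded extension. Then $(\Delta\times J)\cup I\subseteq\bigcap_i\Gamma_i=(\Gamma\times J)\cup I$. So $\Delta\subseteq\Gamma$, and $\Delta=\Gamma$ because $\Delta$ is complete.

Finally, the preferred and the semi-stable semantics satisfy the hypothesis of (a), and a cycle of length~$3$ refutes its conclusion. The ideal and the eager semantics satisfy the hypothesis of (b). For the attacks $A\attacks B$, $B\attacks A$, and $B\attacks C\attacks D\attacks B$, both yield $\{A,C\}$, while the grounded extension is empty.\hfill$\Box$

\end{document}
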